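# The silver sceptic: sharp limits to shrinkage protection with the sceptical Bayes factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sceptical Bayes factor is meant to deny success to replications whose effect estimate is a tiny fraction of the original one. This protection disappears when the original evidence and the replication precision grow together. For normal estimates with known variances, we determine how much of it another sceptical prior can restore. A symmetric unimodal scale family keeps the required fraction bounded away from zero in this limit if and only if its log density satisfies two growth conditions, which exclude both the normal and the Cauchy distribution. No sceptical prior can guarantee a fraction above $1-1/\sqrt2$, and a scale family reaches this bound exactly when its negative log density is regularly varying with index $2\sqrt2-2$. A normal variable raised to the signed power $1+\sqrt2$ enforces the bound for all data and sample sizes, at every Bayes factor level $\gamma\le1/3$. It thereby also excludes success in the wrong direction. For standardised mean differences with the exact $t$-likelihood and fixed sample sizes, no sceptical prior guarantees any positive fraction.

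## 1 Introduction

Replication studies often report much smaller effects than the studies they repeat. A large replication can be highly significant even if little of the original effect remains, so a criterion for replication success should take this shrinkage into account.

Reverse-Bayes methods (Good, 1950; Matthews, 2001) do so by confronting the replication with a prior that makes the original finding unconvincing. Held (2020) developed this idea into the sceptical $p$-value, and Held et al. (2022) derived the smallest relative effect estimate that it accepts. Pawel and Held (2022) introduced the *sceptical Bayes factor*, and used the term *shrinkage paradox* for success at arbitrarily small relative effect estimates. They considered two limits, increasing replication precision and increasing original evidence. Their method avoids the paradox in each, unlike the two-trials rule, the sceptical $p$-value and the replication Bayes factor of Verhagen and Wagenmakers (2014).

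However, the two limits were taken one at a time, and the paradox returns when they are combined. It is natural to blame the normal shape of the sceptical prior, and alternatives have been suggested. Pawel and Held (2022) mention the Cauchy distribution. Consonni and Egidi (2025) mix a point mass with a normal distribution, which controls prior-data conflict and gives consistency under the null. We know of no bound on shrinkage for any of these priors that is uniform over both studies.

The aim of this paper is to find out which sceptics provide such a bound and how large it can be. Heavy tails are the usual remedy when prior and data disagree (O'Hagan and Pericchi, 2012), but here polynomial tails fail just as normal ones do. The successful tails lie in between, and a single tail index is optimal.

Section 2 extends the procedure to general scale families. Section 3 characterises the families that avoid the paradox and constructs an optimal one. Section 4 gives an impossibility result for unknown variances, Section 5 a numerical illustration, and Section 6 a discussion. All proofs are in the appendices.

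### Notation and assumptions

Until Section 4, the original and replication estimates satisfy $\hat\theta_k\mid\theta\sim\mathrm N(\theta,\sigma_k^2)$, $k\in\{o,r\}$, with known variances. We choose units and sign so that $\sigma_o=1$ and $z=\hat\theta_o>0$. The variance ratio is $c=\sigma_o^2/\sigma_r^2$ and the relative effect estimate is $d=\hat\theta_r/\hat\theta_o$. We write $N$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$. Two constants appear throughout:
$$\delta=1-1/\sqrt2\approx0.293,\qquad p=4\delta(1-\delta)=2\sqrt2-2\approx0.828 .$$

## 2 Reverse-Bayes assessment with a general sceptic

### 2.1 Data from the original study

A *shape* is a symmetric probability density $f$ that is non-increasing on $(0,\infty)$. It may be unbounded at zero. Put $\psi=-\log f$ and $f_s(\theta)=f(\theta/s)/s$, and let $L(\theta)=\exp(z\theta-\theta^2/2)$ be the original likelihood ratio. The Bayes factor of $\theta=0$ against the prior $f_s$ is $\mathrm{BF}_{0:S}=1/B(s,z)$, where
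$$B(s,z)=\int L(\theta)f_s(\theta)\,\mathrm d\theta=\mathrm E\{\cosh(zsX)\,e^{-s^2X^2/2}\},\qquad X\sim f .$$
This function is continuous in $s$, tends to one as $s\downarrow0$, and increases to infinity in $z$.

Fix a level $\gamma\in(0,1)$. The *sufficiently sceptical scale* $s_\gamma(z)$ is the smallest solution of $B(s,z)=1/\gamma$. By the properties just listed, it exists for large $z$ and decreases to zero, and
$$B(s,z)\le1/\gamma\quad\text{for all } s\le s_\gamma(z).\tag{1}$$
The sceptical prior is $f_S=f_{s_\gamma(z)}$. For $f=\phi$ it is the prior of Pawel and Held (2022).

### 2.2 Data from the replication study

The advocate's prior is $f_A(\theta)=\phi(\theta-z)$. Let $m_S$ and $m_A$ be the marginal densities of $\hat\theta_r$ under the two priors. *Replication success at level $\gamma$* means that $s_\gamma(z)$ exists and
$$\mathrm{BF}_{S:A}=m_S(\hat\theta_r)/m_A(\hat\theta_r)\le\gamma .$$
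The sceptical Bayes factor $\mathrm{BF}_S$ is the infimum of the levels at which success holds.

### 2.3 The shrinkage floor

Define
$$d_{\min}(z)=\inf\{d\ge0:\text{success at level }\gamma\text{ for some }c>0\},\qquad D_\gamma(f)=\liminf_{z\to\infty}d_{\min}(z).$$
We call $D_\gamma(f)$ the *shrinkage floor*, and speak of the *joint shrinkage paradox* if it is zero.

For the normal shape and fixed $c$, Pawel and Held (2022, Appendix E) show that the required relative effect estimate tends to $1/(1+\sqrt{1+c})$ as $z\to\infty$. This limit vanishes as $c\to\infty$, so $D_\gamma(\phi)=0$.

## 3 Properties

### 3.1 Which sceptics avoid the paradox?

**Theorem 1.** *Let $f$ be a shape and $\gamma\in(0,1)$. Then $D_\gamma(f)>0$ if and only if $f$ is positive everywhere and there are $\kappa>0$, $K>1$ and $x_0>0$ with $\psi(x_0)>0$ such that*
$$\psi(w)/w\ge\kappa\,\psi(x)/x\quad\text{for }x_0\le w\le x,\tag{T1}$$
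$$\psi(Kx)\ge2\psi(x)\quad\text{for }x\ge x_0.\tag{T2}$$

Condition (T1) says that $\psi$ grows at most linearly between any two large arguments, and (T2) that it grows at least like a positive power. Neither involves the level. The normal shape violates (T1). The Cauchy shape, like every Student $t$ shape, violates (T2).

### 3.2 The best possible floor

A finite function $\psi$ is *regularly varying with index $q$* if $\psi(ux)/\psi(x)\to u^q$ as $x\to\infty$, for every $u>0$.

**Theorem 2.** *For every shape $f$ and every $\gamma\in(0,1)$,*
$$D_\gamma(f)\le1-1/\sqrt2 .$$
*Equality holds if and only if $\psi$ is regularly varying with index $2\sqrt2-2$. If $f$ is log-concave, then $D_\gamma(f)\le2-\sqrt3$.*

The theorem assumes no regularity of the tails: optimality forces it. Table 1 collects some consequences.

| Shape | Shrinkage floor |
|---|---|
| Normal, or bounded support | $0$ |
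| Laplace, logistic | positive, at most $2-\sqrt3\approx0.268$ |
| $\propto\exp(-\lvert x\rvert^q)$ with $0<q<1$, $q\ne p$ | positive, less than $\delta$ |
| $\propto\exp(-\lvert x\rvert^p)$, or shape (3) below | $\delta\approx0.293$ |
| Cauchy, Student $t$ | $0$ |

*Table 1: Shrinkage floors at any level $\gamma\in(0,1)$.*

The constants have an informal explanation. To remain unconvinced, the sceptic must keep the prior density below roughly $1/L(\theta)$. To withstand a very precise replication at $\theta$, the density must exceed roughly $f_A(\theta)=\phi(z)L(\theta)$. The two requirements collide at $\theta=\delta z$, where $\log L$ is half its maximum. Moreover,
$$\log L(\delta zu)=\frac{z^2}{4}P(u),\qquad P(u)=(2-p)u-(1-p)u^2,\tag{2}$$
with $P(1)=1$ and $P'(1)=p$. An optimal negative log density has to touch this parabola at $u=1$ for every large $z$, which fixes its index.

The upper bound persists outside scale families. In particular, it covers the mixtures of Consonni and Egidi (2025).

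**Proposition 1.** *Fix $\gamma\in(0,1)$ and $\eta\in(\delta,1)$. Let the sceptic use any probability distribution with $\mathrm{BF}_{0:S}\ge\gamma$, possibly depending on $z$ and $c$. For every sufficiently large $z$, there are $c>0$ and $d\in(0,\eta]$ with $\mathrm{BF}_{S:A}\le\gamma$.*

### 3.3 The silver sceptic

Theorem 2 is asymptotic, but a suitable shape makes its bound hold for all data. Let $X=\operatorname{sign}(N)|N|^{1+\sqrt2}$, which has density
$$f(x)=\frac{p}{2\sqrt{2\pi}}\,|x|^{p/2-1}\exp(-|x|^p/2).\tag{3}$$
Since $1+\sqrt2=2/p$ is the silver ratio, we call this the *silver sceptic*. It belongs to the reflected generalised gamma family, which Kumar and Magnus (2013) used for robust estimation of a normal mean.

**Theorem 3.** *For the silver sceptic, every $\gamma\le1/3$, every $z>0$ and every $c>0$, replication success at level $\gamma$ implies*
$$d>1-1/\sqrt2 .$$
*In particular, this inequality holds whenever $\mathrm{BF}_S<1/3$.*

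By Proposition 1, no sceptical prior admits a larger constant. The theorem also covers negative $d$. At these levels it therefore removes the *replication paradox*, success with an estimate of the wrong sign (Ly et al., 2019), without the truncation of the advocate's prior used by Pawel and Held (2022). The proof remains valid if the replication error has any symmetric unimodal density shared by sceptic and advocate.

The guarantee does not come from making success impossible. For any sufficiently sceptical prior, $\mathrm E_S\,e^{-(z-\theta)^2/2}=e^{-z^2/2}/\gamma$. At $d=1$, monotonicity (for $c\ge1$) and Jensen's inequality (for $c<1$) give
$$\mathrm{BF}_{S:A}=\sqrt{1+c}\;\mathrm E_S\,e^{-c(z-\theta)^2/2}\le\sqrt{1+c}\,\big(e^{-z^2/2}/\gamma\big)^{\min(c,1)},$$
which tends to zero as $z\to\infty$ for fixed $c$ and $\gamma$.

## 4 Extension to non-normal models

For a standardised mean difference, Pawel and Held (2022, Section 4.1) use the exact non-central $t$-likelihood. Their advocate holds the posterior from the original study under a flat prior. After rescaling $\theta$, the two $t$-statistics are distributed as
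$$T_o=(N+\theta)/U_o,\qquad T_r=(N+\sqrt c\,\theta)/U_r ,$$
where $\nu_kU_k^2\sim\chi^2_{\nu_k}$ independently of $N$, and $c$ is the ratio of effective sample sizes. The relative effect estimate is $d=t_r/(t_o\sqrt c)$. In this model the paradox occurs even for fixed $c$, and no sceptic can prevent it.

**Theorem 4.** *Fix $\gamma\in(0,1)$, $c>0$ and $\nu_o,\nu_r\ge1$, and put $\nu=\min(\nu_o,\nu_r)$. There is a constant $C$ such that, for all sufficiently large $t_o$ and every prior with $\mathrm{BF}_{0:S}\ge\gamma$, we have $\mathrm{BF}_{S:A}\le\gamma$ at some relative effect estimate*
$$0<d\le C\,t_o^{-\nu/(\nu_o+\nu+1)} .$$

Here the estimate grows while the sample sizes stay fixed, as in the classical information paradox (Liang et al., 2008). The theorem makes no statement about growing sample sizes.

## 5 Illustration

Table 2 evaluates the closed-form expressions of Pawel and Held (2022) for their normal sceptic at $\gamma=1/3$. All three replications succeed, although one retains only 16% of the original estimate and another has the wrong sign. By Theorem 3, none succeeds against the silver sceptic at any level $\gamma\le1/3$.

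| $z$ | $c$ | $d$ | Sceptical prior variance | $\mathrm{BF}_{S:A}$ |
|---|---|---|---|---|
| 6 | 50 | 0.25 | 0.0671 | 1/5.9 |
| 10 | 100 | 0.16 | 0.0227 | 1/12 |
| 10 | 100 | −0.23 | 0.0227 | 1/72 |

*Table 2: Hypothetical study pairs assessed with the normal sceptic.*

## 6 Discussion

With known variances, uniform protection against shrinkage depends on the tails of the sceptical prior. The best available guarantee is that about 29% of the original estimate remains, and the silver sceptic provides it at all levels $\gamma\le1/3$. A stronger guarantee requires a different advocate or success rule. The same is true of any positive guarantee in the setting of Theorem 4.

There are limitations. The joint paradox concerns strong original results followed by much larger replications, and we do not claim that the silver sceptic is stricter than the normal one for every $z$ and $c$. Its scale must be found by numerical integration and root finding. We have not studied its power or type I error rate, and the level $1/3$ in Theorem 3 may not be the largest possible.

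## Appendix A: Two auxiliary results

**Lemma 1.** *(a) If $\Pr_S(|\theta-y|\le r)>\gamma\Pr_A(|\theta-y|\le r)$ for all $r>0$, then $\hat\theta_r=y$ is unsuccessful for every $c$.*

*(b) If $0<y<z\,d_{\min}(z)$, then $f_S(y)\ge\gamma f_A(y)$.*

*Proof.* (a) A symmetric unimodal error density is a mixture of uniform densities on intervals $[-r,r]$, a device familiar from Berger and Sellke (1987). Integrating the assumed inequality over this mixture gives $m_S(y)>\gamma m_A(y)$.

(b) At continuity points of $f_S$, let $c\to\infty$ in $m_S(y)>\gamma m_A(y)$. For other $y$, approach from the right through continuity points and use monotonicity. ∎

**Lemma 2.** *For $v>0$ we have $v^2-P(v^{2/p})\ge v^2(v-1)^2/2$. In particular, $P(u)\le u^p$ for $u>0$.*

*Proof.* Put $R(v)=1-P(v^{2/p})/v^2$. Then $R(1)=0$ and $R'(v)=A(v^\alpha-v^{-\beta})$, where $A=6\sqrt2-8$, $\alpha=2\sqrt2-1$ and $\beta=2-\sqrt2$. For $v\le1$,
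$$R''(v)=A(\alpha v^{\alpha-1}+\beta v^{-\beta-1})\ge A(\alpha v+\beta/v)\ge2A\sqrt{\alpha\beta}=1.004\ldots$$
For $v\ge1$, $R''$ increases because $\alpha(\alpha-1)>\beta(\beta+1)$. So $R''\ge1$ everywhere, and $R(1)=R'(1)=0$ gives $R(v)\ge(v-1)^2/2$. ∎

## Appendix B: Tails with a positive floor

**Lemma 3.** *Let $0<\eta<\min\{D_\gamma(f),1\}$. There are a constant $C$ and integers $n=n(x)\to\infty$ such that, for large $x$,*
$$\psi(tx)\ge n^2(t-t^2/2)-C\quad\text{for }n^{-2}\le t\le1,\tag{4}$$
$$\psi(\eta x)\le n^2\{(1-\eta)^2/2+o(1)\}.\tag{5}$$

*Proof.* The function $x(z)=z/s_\gamma(z)$ increases to infinity. Choose $M$ with $\mathrm E\cosh(MX)>1/\gamma$. By Fatou's lemma, $B(M/z,z)>1/\gamma$ for large $z$, so $x(z)\ge z^2/M$.

Let $x\ge x(z)$, $s=z/x$ and $z^{-2}\le t\le1$. On $[tz-1/z,tz]$ we have $L\ge L(tz)/e$ and $f_s\ge(x/z)f(tx)$. Hence (1) yields
$$\psi(tx)\ge z^2(t-t^2/2)+\log(x/z^2)-\log(e/\gamma).\tag{6}$$
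In the other direction, Lemma 1(b) at $y=\eta z$ gives, for large $z$,
$$\psi\{\eta x(z)\}\le(1-\eta)^2z^2/2+\log\{x(z)/z\}+\log(\sqrt{2\pi}/\gamma).\tag{7}$$

Suppose that $\eta x(n+1)\ge x(n)$. Apply (6) with $z=n$, $t=1$ and $x=\eta x(n+1)$, and apply (7) with $z=n+1$. The terms $\log x(n+1)$ cancel, leaving $n^2\le(1-\eta)^2(n+1)^2+O(\log n)$. This is false for large $n$. Thus eventually $x(n+1)<x(n)/\eta$, and $\log x(n)=O(n)$.

Now define $n(x)$ by $x(n)\le x<x(n+1)$. Then (6) at $z=n$ gives (4), since $x\ge n^2/M$. Monotonicity of $\psi$ and (7) at $z=n+1$ give (5). ∎

**Proof of Theorem 1.** *Necessity.* Take $\eta$ as in Lemma 3. By (5), $\psi$ is finite, so $f$ is positive. Combining (5) with (4) at $t=1$ gives
$$\liminf_{x\to\infty}\psi(x)/\psi(\eta x)\ge(1-\eta)^{-2}>1.$$
Iteration proves (T2), with $K$ a power of $1/\eta$.

Take $x_0$ large, with $\psi(x_0)\ge\max(C,1)$. For $x_0\le w\le x$ and $t=w/x$ we have $2\psi(w)\ge n^2t/2$. This follows from (4) if $t\ge n^{-2}$, and is trivial otherwise. Since $n^2\ge\psi(\eta x)$ by (5),
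$$\frac{\psi(w)}{w}\ge\frac\eta4\cdot\frac{\psi(\eta x)}{\eta x},$$
which implies (T1).

*Sufficiency.* By (T2), $\psi$ eventually exceeds a positive power of $x$, so $f^{1/2}$ is integrable on $|w|\ge x_0$. Let $0<\varepsilon\le\min\{\kappa/8,1/(8K^2)\}$, $s=s_\gamma(z)$ and $\xi=\varepsilon z/s$, with $z$ so large that $\xi\ge x_0$.

Suppose that $\psi(\xi)\ge z^2/4$. Then $zs\le4\varepsilon\psi(\xi)/\xi$, and so
$$\log L(sw)\le\min\{zs|w|,\,z^2/2\}\le\psi(\xi)\min\{4\varepsilon|w|/\xi,\,2\}.$$
For $|w|\ge x_0$ the right-hand side is at most $\psi(w)/2$. To see this, use (T1) for $|w|\le\xi$, monotonicity for $\xi\le|w|\le K^2\xi$, and (T2) twice for $|w|\ge K^2\xi$. By (T1) we also have $zs\le C'\varepsilon$, where $C'=4\psi(x_0)/(\kappa x_0)$. Therefore
$$\frac1\gamma\le\int_{|w|<x_0}e^{C'\varepsilon|w|}f(w)\,\mathrm dw+\int_{|w|\ge x_0}\min\{e^{C'\varepsilon|w|}f(w),f(w)^{1/2}\}\,\mathrm dw .$$
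This bound is free of $z$ and tends to one as $\varepsilon\downarrow0$, by dominated convergence. For a small fixed $\varepsilon$ we thus have a contradiction. Hence $\psi(\xi)<z^2/4$ and $f_S(\varepsilon z)=f(\xi)/s>e^{-z^2/4}$ for all large $z$.

Let $0\le y\le\varepsilon z/3$, with $z$ large. If $r\le y+1$, then $[y-r,y+r]\subset[-\varepsilon z,\varepsilon z]$, and there $f_S>e^{-z^2/4}>\phi(7z/8)\ge f_A$. If $r>y+1$, the interval contains $[-1,1]$, whose probability under $f_S$ exceeds $\gamma$ because $s\to0$. Lemma 1(a) gives $D_\gamma(f)\ge\varepsilon/3$. ∎

## Appendix C: The optimal floor

**Proof of Theorem 2.** *Upper bounds.* Let $0<\eta<\min\{D_\gamma(f),1\}$ and $\ell(u)=\liminf_{x\to\infty}\psi(ux)/\psi(x)$. Lemma 3 with $t=u\eta$ gives
$$\ell(u)\ge\frac{2u\eta-u^2\eta^2}{(1-\eta)^2},\qquad0<u\le1/\eta.\tag{8}$$
At $u=1$ this reads $(1-\eta)^2\ge1/2$, that is, $\eta\le\delta$. If $\psi$ is convex, then $\ell(u)\le u$ for $u<1$. Letting $u\downarrow0$ in (8) then gives $2\eta\le(1-\eta)^2$, that is, $\eta\le2-\sqrt3$.

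*Optimality implies regular variation.* If $D_\gamma(f)=\delta$, let $\eta\uparrow\delta$ in (8) to obtain $\ell(u)\ge P(u)$ for $u\le1/\delta$. Writing $\psi(ux)/\psi(x)$ as a product of $j$ ratios gives, for any $u>0$ and large $j$,
$$\ell(u)\ge P(u^{1/j})^j\longrightarrow u^{P'(1)}=u^p\qquad(j\to\infty).$$
Also $\limsup\psi(ux)/\psi(x)=1/\ell(1/u)\le u^p$. So $\psi$ is regularly varying with index $p$.

*Regular variation implies optimality.* We use two standard facts (Bingham et al., 1987, Theorems 1.5.2 and 1.5.6). First, $\psi(ux)/\psi(x)\to u^p$ uniformly on compact subsets of $(0,\infty)$. Second, since $p<0.9$, Potter's bound gives an $x_0$ such that $\psi(ux)/\psi(x)\ge u^{0.9}/2$ whenever $x_0\le ux\le x$.

Put $s=s_\gamma(z)$ and $\xi=\delta z/s$. We claim that $\limsup\psi(\xi)/z^2\le1/4$. Otherwise $z^2/4\le\rho^2\psi(\xi)$ along a sequence $z\to\infty$, for some $\rho\in(0,1)$. For large $\xi$,
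$$\rho P(u)\le\psi(u\xi)/\psi(\xi)\quad\text{whenever }u\xi\ge x_0 .$$
For $u\le4^{-10}$ this follows from $P(u)\le2u$ and Potter's bound. For $4^{-10}\le u\le2/\delta$ it follows from Lemma 2 and uniform convergence. For larger $u$, $P(u)$ is negative.

By (2), therefore, $L(sw)f(w)\le f(w)^{1-\rho}$ for $w\ge x_0$, and this bound is integrable. Moreover $zs\le4\delta\psi(\xi)/\xi\to0$, so $L(sw)\to1$ pointwise and is bounded on $w<x_0$. Dominated convergence gives $B(s,z)\to1$, contradicting $B=1/\gamma$. The claim follows. Consequently, uniformly for $t$ in compact subsets of $(0,\infty)$,
$$f_S(tz)\ge\exp[-z^2\{(t/\delta)^p/4+o(1)\}].\tag{9}$$

Fix a small $\varepsilon>0$. For large $z$ we verify Lemma 1(a) for all $I=[y-r,y+r]$ with $0\le y\le(\delta-3\varepsilon)z$.

- If $r\ge y+1$, then $I\supset[-1,1]$, so $\Pr_S(I)>\gamma$.
- If $r<y+1$ and $r\le\varepsilon z$, then $I\subset[-1,(\delta-2\varepsilon)z]$. There (9) gives $f_S>e^{-z^2/4}>f_A$.
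- If $\varepsilon z<r<y+1$, define $t\in[\varepsilon/2,\delta]$ by $tz=y-r+\varepsilon z$. Then $I\supset[tz-1,tz]$, so $\Pr_S(I)\ge f_S(tz)$. Also $y+r\le(2\delta-t-5\varepsilon)z$, so
$$\Pr\nolimits_A(I)\le\exp\{-z^2(1-2\delta+t+5\varepsilon)^2/2\}.$$
The concave function $(t/\delta)^{p/2}/\sqrt2$ lies below its tangent $1-2\delta+t$ at $t=\delta$. Hence (9) gives $\Pr_S(I)>\Pr_A(I)$.

Thus $D_\gamma(f)\ge\delta-3\varepsilon$ for every small $\varepsilon$. ∎

**Proof of Proposition 1.** Let $I=[\eta z-1,\eta z]$ and $I'=[\eta z-2,\eta z+1]$. The condition $\mathrm{BF}_{0:S}\ge\gamma$ implies
$$\Pr\nolimits_S(\theta\in I')\,\phi\{(1-\eta)z+2\}\le\phi(z)/\gamma.$$
If no $\hat\theta_r\in I$ is successful for any $c$, then
$$\gamma\Pr\nolimits_A(\hat\theta_r\in I)\le\Pr\nolimits_S(\hat\theta_r\in I)\le\Pr\nolimits_S(\theta\in I')+2\Phi(-\sqrt c).$$
Combining these and letting $c\to\infty$ gives $\gamma^2\phi\{(1-\eta)z+2\}^2\le\phi(z)$. Since $2(1-\eta)^2<1$, this fails for large $z$. ∎

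## Appendix D: The silver sceptic

**Proof of Theorem 3.** Assume that $s=s_\gamma(z)$ exists, so $B(s,z)\ge3$. Put
$$a=z^2/4,\qquad b=\delta z,\qquad h=(b/s)^p/2 .$$
Direct substitution gives $f_S(b)/f_A(b)=\sqrt{h/a}\,e^{a-h}$ and $z-b=pa/b$.

*Step 1: $a>0.8$, $h<25a/24$ and $h<a+\log3$.* Negative $\theta$ contribute less than $1/2$ to $B$, so $J=2\int_0^\infty Lf_S>5$. Since $L\le e^{2a}$, we get $a>(\log5)/2>0.8$.

The other two claims are trivial unless $k=h-a>0$. In that case substitute $\theta=bv^{2/p}$. By (2), Lemma 2 and $\max(v,|v-1|)\ge1/2$,
$$J=2\sqrt{\frac h\pi}\int_0^\infty e^{aP(v^{2/p})-hv^2}\,\mathrm dv\le2\sqrt{\frac h\pi}\int_0^\infty e^{-kv^2-(a/8)\min(v,|v-1|)^2}\,\mathrm dv .$$
Dropping the second term in the exponent gives $5<\sqrt{h/k}$. Thus $k<a/24$, and $\rho=a/(a+8k)$ lies in $(3/4,1)$.

The last integrand is also at most $e^{-(k+a/8)v^2}+e^{-kv^2-(a/8)(v-1)^2}$. Integrating the first term over $(0,\infty)$ and the second over $\mathbb R$ gives
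$$J\le\sqrt{1+7\rho}\,(1+2e^{-k\rho}).$$
If $k\ge\log3$, convexity yields $e^{-k\rho}\le3^{-\rho}\le1-2\rho/3$, so $J\le\sqrt{1+7\rho}\,(3-4\rho/3)$. This function decreases on $[3/4,1]$ and equals $5$ at $3/4$, a contradiction.

*Step 2: $h>0.15$.* At the smallest root, $\partial B/\partial s\ge0$. Since $s\,\partial_s\log f_s(\theta)=(p/2)(|\theta/s|^p-1)$, it follows, with $W\sim\mathrm N(z,1)$, that
$$s^p\le\frac{\mathrm E\{|W|^pf_s(W)\}}{\mathrm Ef_s(W)}\le\mathrm E|W|^p\le(z^2+1)^{p/2}.$$
The middle inequality holds because an increasing and a decreasing function of $|W|$ have non-positive covariance. As $z^2>3.2$, we have $z^2+1<16b^2$. Hence $s<4b$ and $h>4^{-p}/2>0.15$.

*Step 3: $\Pr_S(I)>\Pr_A(I)/3$ for every $I=[b-r,b+r]$.* Put $\lambda=(ph+1-p/2)/b$ and $\mu=pa/b$. The function $\log f_S$ is convex on $(0,\infty)$ and $\log f_A$ is concave. Their tangents at $b$ give
$$f_S(b+t)\ge f_S(b)e^{-\lambda t},\qquad f_A(b+t)\le f_A(b)e^{\mu t},\qquad t>-b .$$
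So, for $0\le t<b$,
$$\frac{f_S(b-t)+f_S(b+t)}{f_A(b-t)+f_A(b+t)}\ge\sqrt{\frac ha}\,e^{a-h}\,\frac{\cosh\lambda t}{\cosh\mu t}.\tag{10}$$
If $h\ge a$, then $\lambda\ge\mu$, and the right-hand side exceeds $1/3$ by Step 1.

If $h<a$, then $\cosh\lambda t\ge\cosh(pht/b)\ge e^{-p(a-h)}\cosh\mu t$. The right-hand side is then at least $F(h)/F(a)$, where $F(x)=\sqrt x\,e^{-(1-p)x}$. This function is log-concave, its maximum is $\{2e(1-p)\}^{-1/2}<1.04$, and $F(0.15)>0.37$. Since $F(h)\ge\min\{F(0.15),F(a)\}$, the ratio again exceeds $1/3$.

Integration over $t$ settles the case $r\le b$. For larger $r$, note that
$$\Pr\nolimits_S(0\le\theta\le b)=\Phi(\sqrt{2h})-1/2>\Phi(0.54)-1/2>1/5 .$$
If $b<r\le2b$, then $I\supset[0,b]$, while $\Pr_A(I)<1/2$ because $3b<z$. If $r>2b$, then $I\supset[-b,b]$ and $\Pr_S(I)>2/5$. In both cases the claim holds.

*Step 4: $f_S>f_A/3$ on $(-\infty,b]$.* At $b$ this is the case $t=0$ of Step 3, and monotonicity extends it to $[-b,b]$. For $\theta=-b-t$ with $t>0$, symmetry gives $f_S(\theta)\ge f_S(b)e^{-\lambda t}$. Since $2zb+t^2/2\ge2\sqrt\delta\,zt\ge zt$,
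$$f_A(\theta)=f_A(b)\,e^{-2zb-(z+b)t-t^2/2}\le f_A(b)\,e^{-2zt}.$$
By Step 1, $\lambda b<0.87a+0.59<2a<2zb$. Hence $\lambda<2z$, which proves the claim.

Finally, an interval centred at $y\le b$ either lies in $(-\infty,b]$, or splits into an interval in $(-\infty,b]$ and one centred at $b$. By Steps 3 and 4, its probability under the sceptic exceeds a third of that under the advocate. As $\gamma\le1/3$, Lemma 1(a) excludes success for all $d\le\delta$ and all $c$. ∎

## Appendix E: Standardised mean differences

**Proof of Theorem 4.** Constants $C$ depend only on $\gamma,c,\nu_o,\nu_r$ and may change from line to line. Conditioning on $U_o$ shows that the density of $T_o$ at $t_o\ge1$ is a constant multiple of
$$l(\theta)=t_o^{-\nu_o-1}\int_0^\infty w^{\nu_o}e^{-\nu_ow^2/(2t_o^2)}\phi(w-\theta)\,\mathrm dw .$$
The integral $\int l(\theta)\,\mathrm d\theta$ does not depend on $t_o$, and $l(0)\le Ct_o^{-\nu_o-1}$. Restricting $w$ to $[\theta,\theta+1]$ gives $l(\theta)\ge C^{-1}\theta^{\nu_o}t_o^{-\nu_o-1}$ for $0\le\theta\le t_o$. Since $f_A\propto l$ and $\mathrm E_S\,l(\theta)\le l(0)/\gamma$, it follows that
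$$f_A(\theta)\ge C^{-1}\theta^{\nu_o}t_o^{-\nu_o-1}\ \text{ on }[0,t_o],\qquad\mathrm E_S(\theta^{\nu_o};\,0\le\theta\le t_o)\le C.\tag{11}$$

For a constant $M$, put $\tau=Mt_o^{(\nu_o+1)/(\nu_o+\nu+1)}$ and $\mathcal E=\{\tau\le T_r\le2\tau\}$. For large $t_o$, the event $\mathcal E$ occurs whenever $\sqrt c\,\theta\in[1.4\tau,1.6\tau]$, $|N|\le1$ and $|U_r-1|\le0.1$. As $\tau=o(t_o)$, (11) gives
$$\Pr\nolimits_A(\mathcal E)\ge C^{-1}(\tau/t_o)^{\nu_o+1}.$$

For the sceptic, $\Pr(U_r\le u)\le Cu^\nu$ for all $u\ge0$, and therefore
$$\Pr(\mathcal E\mid\theta)\le C\tau^{-\nu}\,\mathrm E(N+\sqrt c\,\theta)_+^\nu\le C\tau^{-\nu}(1+\theta_+^{\nu_o}).$$
We use this bound with (11) for $\theta\le t_o$. For $\theta>t_o$ we use instead $\Pr(\mathcal E\mid\theta)\le\Pr(2\tau U_r-N\ge\sqrt c\,t_o)$. This decays faster than any power of $t_o$, because $t_o/\tau$ grows like a positive power of $t_o$ and $U_r$ and $N$ have all moments. Hence $\Pr_S(\mathcal E)\le C\tau^{-\nu}$ for large $t_o$, and
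$$\Pr\nolimits_S(\mathcal E)/\Pr\nolimits_A(\mathcal E)\le CM^{-(\nu_o+\nu+1)}.$$

Choose $M$ so that the right-hand side is at most $\gamma$. Then $\mathrm{BF}_{S:A}\le\gamma$ at some $t_r\in[\tau,2\tau]$, and $d=t_r/(t_o\sqrt c)$ satisfies the stated bound. ∎
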